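# Integer manufacturing network flows with a fixed recipe: an approximation scheme in the plane and a conditional barrier in doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** Venkateshan, Mathur and Ballou (J. Comb. Optim. 15:315–341, 2008) gave a network-simplex method for a distribution problem in which components travel to assemblers and finished products travel to customers. Its optimal flows can be fractional. This paper studies the problem in whole units, with a fixed recipe, fixed shipping rates per unit distance, demands written in unary, and bounds on sites but not on individual arcs. It is first shown that the problem has a polynomial-time approximation scheme in the plane. The same scheme applies to planar three-dimensional assignment with perimeter costs. In metrics of bounded doubling dimension the method takes quasi-polynomial time. It is then shown that quasi-polynomial time is necessary. Under the Exponential Time Hypothesis, there is a fixed doubling dimension in which no polynomial-time approximation scheme exists, even with two components.

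**Keywords** Manufacturing networks · Three-dimensional assignment · Approximation schemes · Doubling metrics

## 1 Introduction

Ordinary network flow problems with integer data have integer optimal solutions. This is one reason for their wide use in distribution planning, where goods usually come in whole units.

Fang and Qi (2003) extended network models by nodes that combine materials in given proportions. Venkateshan et al. (2008) developed a network-simplex method for such a model, with geographically dispersed suppliers, assemblers and customers. Their aim was to handle assembly as efficiently as ordinary flow. Their method addresses the linear program, and leaves open how well the geography can be exploited when whole units are required.

With one component, used one for one, the integer problem is a minimum cost flow problem. With two it is NP-hard in the rectilinear plane. To see this, consider three-dimensional assignment, where red, blue and green points must be partitioned into three-colored triangles of least total perimeter. This problem is NP-hard in the Euclidean plane (Spieksma and Woeginger 1996) and under every norm (Ćustić et al. 2015). A rectilinear perimeter is twice the total distance from the three corners to their coordinatewise median, so it suffices to put an assembler at every possible median.

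The best polynomial-time ratio we know of for planar three-dimensional assignment is the ratio 4/3 of Crama and Spieksma (1992), which holds in every metric. Many other geometric problems have a polynomial-time approximation scheme (PTAS), following Arora (1998). Talwar (2004) obtained quasi-polynomial schemes in doubling metrics. These were later made polynomial for the traveling salesman problem (Bartal et al. 2016), and near-linear for uncapacitated facility location and clustering (Cohen-Addad et al. 2021). One might expect the same for assembly. For the model specified in Sect. 2, the main results of this paper are the following:

1. There is a deterministic PTAS in the plane. It also covers three-dimensional assignment with perimeter costs (Theorem 1).
2. In doubling dimension $d$ there is a randomized scheme with running time $\exp((\log n)^{O(d)})$ (Theorem 2).
3. Under the Exponential Time Hypothesis (ETH), and for all large enough $d$, deterministic time $\exp((\log n)^{\Omega(d)})$ is necessary to reach a certain absolute ratio $1+\varepsilon_0$, even with two components (Theorem 3).

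The work closest to our algorithm is that of Cohen-Addad (2020). He gave a quasi-polynomial scheme for uniform capacitated $k$-median in doubling metrics and a PTAS in the plane. Rounding the numbers of boundary crossings, and treating badly cut parts of a solution separately, are ideas from that line of work.

We know of no earlier result of the third kind for a transportation or location problem in doubling metrics. Its proof lets many copies of one hard problem, at different scales, share the same transportation lines. The recursive metric is in the spirit of Laakso (2000). The gadget that stores a bit is a discrete form of the two-well rigidity of Ball and James (1987).

Section 2 gives the model. Section 3 derives geometric properties of optimal solutions, and Sect. 4 turns them into an algorithm. Section 5 constructs the hard problems, using a gadget that is analyzed in the Appendix.

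## 2 Model

Customers $i$, assemblers $j$ and suppliers $l$ are *sites* in a metric space. We use the following notation.

- $d_i$ = demand of customer $i$
- $a_p$ = positive integer number of units of component $p$ in one product, $p=1,\dots,P$
- $p(l)$ = component provided by supplier $l$
- $c_0,c_1,\dots,c_P$ = positive costs per unit and per unit distance for the product and the components
- $(L_j,U_j)$, $(L_l,U_l)$ = bounds on the output of an assembler and of a supplier

The integer manufacturing network flow problem is

$$
\begin{aligned}
\text{[IMNF]}\quad\text{Minimize }\ & c_0\sum_{j,i}\operatorname{dist}(j,i)z_{ji}+\sum_{l,j}c_{p(l)}\operatorname{dist}(l,j)z_{lj}\\
\text{s.t. }\ &\sum_j z_{ji}=d_i,\qquad \sum_i z_{ji}=x_j,\qquad \sum_{l:\,p(l)=p}z_{lj}=a_px_j,\\
&L_j\le x_j\le U_j,\qquad L_l\le\sum_j z_{lj}\le U_l,\qquad z\ge0\text{ integer}.
\end{aligned}
$$

The numbers $P$, $a_p$ and $c_p$ are fixed, and demands are written in unary. Unlike Venkateshan et al. (2008), we impose no bounds on individual arcs. A metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half its radius.

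The algorithm solves a more general *team problem* [TP]. A team has $k$ slots, each of a given class. Every site has a class and a table of non-negative, possibly infinite, costs for the number of units it provides. A solution is a list of teams, with each slot filled by a unit from a site of its class. It pays the site costs, and also $h(y)$ for each team with locations $y=(y_1,\dots,y_k)$. We assume that, for a constant $\lambda$,

$$
|h(y)-h(y')|\le\lambda\sum_s\operatorname{dist}(y_s,y'_s),\qquad
\operatorname{diam}(y)/\lambda\le h(y)\le\lambda\operatorname{diam}(y), \tag{1}
$$

and that $h$ can be evaluated in polynomial time to any fixed relative accuracy. Let $n$ bound both the number of sites and the total number of available units.

Problem [IMNF] is the case with one customer slot, one assembler slot and $a_p$ slots for each component $p$. No site needs to provide more than $\max_p a_p\sum_i d_i$ units, so $n$ is polynomial in the input size. Perimeter costs also satisfy (1), and the tables allow fixed charges for opening sites. All norms on the plane are equivalent, so we state (1) there for the rectilinear norm.

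For an integer signed measure $\mu$ of finite support, let $\|\mu\|$ be the least total distance in a matching between its positive and negative units. Put $\|\mu\|=\infty$ if the total mass is not zero. This quantity satisfies the triangle inequality.

## 3 Geometric properties of optimal solutions of [TP]

Fix $0<\varepsilon<1/2$. In Sects. 3 and 4, constants may depend on $k$, $\lambda$ and $d$. Constants in running times and list sizes may also depend on $\varepsilon$.

Let $\Delta$ be the largest diameter of a team in an optimal solution, so that $\mathrm{OPT}\ge\Delta/\lambda$. Join two sites if their distance is at most $\Delta$. No team of this solution meets two connected components, so the components can be solved separately. Each has diameter at most $n\Delta$. If $\Delta=0$, each is a single location and is solved exactly by the leaf computation of Sect. 4.1.

Otherwise, move each site by at most $\varepsilon\Delta/(\lambda^2n)$ to the center of a grid square, or in a doubling metric to a point of a net, with that spacing. By (1), the cost of every solution changes by at most $\varepsilon\,\mathrm{OPT}$. Take the spacing as the unit of length. Distinct locations are now at distance at least 1, and the diameter is $O(n^2/\varepsilon)$. From here on, OPT refers to one rounded component.

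We use a random hierarchy of *cells* with $H=O(\log(n/\varepsilon))$ levels and the following properties.

- A cell $Q$ of level $i$ has size $L_Q=2^i$, diameter at most $2L_Q$, and $O(1)$ children.
- A cell of level 0, called a *leaf*, contains at most one location.
- Two locations $y,y'$ lie in different cells of level $i$ with probability $O(\operatorname{dist}(y,y')/2^i)$.

In the plane we take a quadtree with a uniformly random integer shift (Arora 1998). In doubling metrics such a hierarchy was constructed by Talwar (2004).

Fix an optimal solution. A team of diameter $\ell>0$ is *bad* if the smallest cell containing it has size greater than $\ell/\varepsilon$. All other teams are *good*. Applying the third property at the largest level with $2^i\le\ell/\varepsilon$ shows that a team is bad with probability $O(\varepsilon)$.

We *move* every member of a bad team to the location of its first member. By (1), the expected total length of these moves is $O(\varepsilon)\mathrm{OPT}$. It remains to describe the moves with little information per cell.

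**Definition** Fix a class, and let $e_z$ be the net number of its units moved away from location $z$. A *trace* assigns a signed measure $\tau_Q$ to each cell, with $\tau_Q=0$ at the root. Its cost is

$$
T(\tau)=\sum_{Q\text{ a leaf at }z}\|\tau_Q-e_z\delta_z\|+\sum_{Q\text{ not a leaf}}\Big\|\tau_Q-\sum_{Q'\text{ child of }Q}\tau_{Q'}\Big\|. \tag{2}
$$

Here $\delta_z$ is the unit mass at $z$, and an empty planar leaf is represented by its center. By the triangle inequality,

$$
\Big\|\sum_z e_z\delta_z\Big\|\le T(\tau). \tag{3}
$$

**Lemma 1** *For a square of side $L$ and a positive integer $m$, there is a list of at most $(n+1)^2m4^m$ multisets with the following property. Every multiset of $N\le n$ boundary points can be matched to a member of the list at total distance at most $6LN/m$.*

*Proof* Place $m$ equally spaced portals on the boundary. Order the $N$ points along the boundary and divide them into consecutive groups of $q=\lceil N/m\rceil$, with at most one smaller group.

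Move each group to its first point. The groups span disjoint arcs, so this costs at most $(q-1)4L\le4LN/m$. Then move each group to its nearest portal, at total cost at most $2LN/m$.

The result is determined by $q$, by the size and portal of the smaller group, and by a distribution of at most $m$ full groups among $m$ portals. There are at most $\binom{2m}{m}\le4^m$ such distributions. □

**Lemma 2** *Each cell has a list of measures, computable without knowing the optimal solution, such that the moves of each class have a trace drawn from these lists with $\mathbb E\,T(\tau)=O(\varepsilon)\mathrm{OPT}$. The lists have size $n^{O(1)}$ in the plane and $\exp((\log n)^{O(d)})$ in doubling dimension $d$.*

*Proof* Let $m=\lceil H/\varepsilon\rceil$. We first define a trace $\tau^*$ whose cost is at most the total length of the moves.

In the plane, route each move along a horizontal segment followed by a vertical one. Give $\tau_Q^*$ an atom $+1$ wherever a route leaves $Q$, and an atom $-1$ wherever a route enters $Q$. The second sum in (2) vanishes. Each term of the first sum is at most the length of the routes inside that leaf. Round the positive and the negative atoms separately by Lemma 1. Since $4^m=n^{O(1)}$, the lists have polynomial size.

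In a doubling metric, a move from $y$ to $y'$ contributes $\delta_y$ to cells containing only $y$, and $-\delta_{y'}$ to cells containing only $y'$. It then contributes to (2) only at the smallest cell containing both points, and by at most its length. Round each atom to an $(L_Q/m)$-net of $Q$. The net has $m^{O(d)}$ points, and we list all measures on it with integer entries in $[-n,n]$.

In both cases, if $\tau_Q^*$ has $N_Q$ atoms, rounding changes it by $O(L_QN_Q/m)$. Each $\tau_Q$ occurs in at most two terms of (2).

To bound $N_Q$, pretend that the members of all teams are moved. This larger set of moves does not depend on the hierarchy and has total length $O(\mathrm{OPT})$. A move of length $\ell$ creates $O(\ell/2^i)$ atoms at level $i$ in expectation. Hence $\mathbb E\sum_Q L_QN_Q=O(H)\mathrm{OPT}$, and rounding adds $O(\varepsilon)\mathrm{OPT}$ in expectation. □

## 4 Dynamic-programming-based algorithm

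The algorithm has the following steps.

- Step 1. Try each distance between sites, including zero, as the value of $\Delta$. Round the sites, and build the cells and their lists.
- Step 2. Compute the least charge of each state of each leaf.
- Step 3. Compute the least charge of each state of the other cells, from the bottom up.
- Step 4. Recover a solution from the root of each component. Return the best solution over all trials.

### 4.1 Steps 2 and 3: states and transitions

Let $g=\lceil2\log_2(1/\varepsilon)\rceil$. The *subcells* of $Q$ are its descendants $g$ levels below it, or its leaves if it has level less than $g$. Fix a center in every cell, using the location itself for a leaf. A *state* of $Q$ gives, for each class,

- a measure $\tau_Q$ from the list of $Q$;
- for each subcell, the number of units there that are passed to ancestors of $Q$.

The root uses the state in which all these quantities are zero.

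At a leaf $z$, we choose for each class the number $u$ of units provided by its sites and the number $v\le n$ present after the moves. We charge the least site cost of providing $u$ units, found by a knapsack recursion. We also charge $\lambda\|\tau_Q-(u-v)\delta_z\|$. Some of the units present form teams at cost zero, and the others are passed up.

At any other cell $Q$, we choose states for the children and pool their passed units by the subcells of $Q$. We then choose a multiset of teams, each naming a subcell for every slot. Unused units are passed up. A team is charged the value of $h$ at the named centers, plus $2\lambda kL_Q2^{-g}$ if the subcells are not leaves. For each class, we also charge $\lambda$ times the term of $Q$ in (2).

There are $O(1)$ children, subcells and types of team. The running time is therefore polynomial in $n$ and the list sizes.

### 4.2 Step 4: recovering a solution

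Take any choice of states and transitions with finite total charge. By (3), the units provided can be matched, class by class, to the units present after the moves, at total distance at most the sum of the trace costs. Each unit present is within $2L_Q2^{-g}$ of the center that represents it in a team formed at $Q$, and is at that center if the subcell is a leaf. By (1), we obtain a feasible solution whose cost is at most the total charge.

**Theorem 1** *For fixed $k$, $\lambda$ and $\varepsilon>0$, problem [TP] in the plane can be approximated within $1+\varepsilon$ in deterministic polynomial time. In particular, under any fixed norm on the plane there is a PTAS for [IMNF] with fixed recipe and rates and unary demands, and for three-dimensional assignment with perimeter costs.*

*Proof* Use the site outputs of the optimal solution and the traces of Lemma 2. Form each bad team at the leaf of its first member, where it is charged nothing.

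Form each good team at the smallest cell $Q$ containing it. If its diameter $\ell$ is zero, it is charged nothing. Otherwise $L_Q2^{-g}\le\varepsilon\ell$, so its charge exceeds its cost by at most $4\lambda k\varepsilon\ell$.

The expected total charge is thus at most $(1+O(\varepsilon))\mathrm{OPT}$. There are polynomially many quadtree shifts, and we try them all. Summing over components and rescaling $\varepsilon$ completes the proof. □

The same proof, with one random hierarchy, gives the next result.

**Theorem 2** *For fixed $k$, $\lambda$, $d$ and $\varepsilon>0$, problem [TP] in doubling dimension $d$ has a randomized algorithm with expected cost at most $(1+\varepsilon)\mathrm{OPT}$ and running time $\exp((\log n)^{O(d)})$ times a polynomial in the input length.*

## 5 Hard example problems

From now on $P=2$, $a_1=a_2=1$, and all rates are 1. Implied constants are absolute.

### 5.1 Ingredients

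We start from a standard gap version of the maximum cut problem. There is a constant $c_*>0$ for which the following holds under ETH. Given a graph $\Gamma$ of maximum degree 3 with edge set $E$, and a number $\kappa$, no deterministic algorithm distinguishes

$$
\operatorname{maxcut}(\Gamma)\ge\kappa\qquad\text{from}\qquad\operatorname{maxcut}(\Gamma)\le\kappa-c_*|E| \tag{4}
$$

in time $2^{O(|E|^{1-\eta})}$, for any fixed $\eta>0$. This follows from sparsification (Impagliazzo et al. 2001), the quasi-linear PCP theorem of Dinur (2007), and the linear-size reductions of Papadimitriou and Yannakakis (1991) and Alimonti and Kann (2000). We assume that $\Gamma$ is large and has no isolated vertices.

Our metric is the shortest-path metric of a weighted graph. We reverse the product shipments and regard a customer as holding a *stock* of commodity 0. Suppliers hold stocks of commodities 1 and 2. Assembler $j$ consumes $x_j$ units of each of the three commodities.

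The three total stocks will be equal, so all stock must be used. The optimum is then the least total length of integer flows $f^0,f^1,f^2$ that carry the stocks to the assemblers. A *sink of size $u$* consists of $u$ units each of commodities 0 and 2 and an assembler of capacity $u$, all at one vertex.

We use two gadgets, each attached to the rest of the graph at *ports*. A *link* with parameters $(\nu,r)$ is a vertex holding $2\nu$ units of commodity 1, joined to two ports by edges of length $10r$. It always costs at least its *base cost* $20\nu r$. At that cost it can divide its stock between the ports in any way.

The second gadget is a *switch*. Let $b^p(v)$ denote the net amount of commodity $p$ entering it from port $v$.

**Lemma 3** *There is a constant $c>0$ such that, for every positive integer $\nu$, every $r>0$ and every $s\in\{1,2,3\}$, there is a switch with $O(\nu^2)$ vertices, ports $v_1^\pm,\dots,v_s^\pm$ and base cost $23s\nu r$ that has the following properties. For $\sigma=\pm1$, put $b_\sigma(v_j^\pm)=(1\pm\sigma)\nu/2$.*

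*(a) For each $\sigma$, the switch can use all its stock at its base cost, drawing $b_\sigma$ of commodity 1 from the ports and exchanging nothing else.*

*(b) In every solution, $\sum_v(b^1(v)-b^0(v))=s\nu$. Moreover, there is a state $\sigma$ such that the cost inside the switch is at least*

$$
23s\nu r+cr\sum_v\big(|b^1(v)-b_\sigma(v)|+|b^0(v)|\big)-O(r).
$$

*(c) The switch has diameter $O(r)$. Deleting its edges of length $10r$ isolates the ports and leaves $O(1)$ pieces, each of diameter at most $8r$ and doubling dimension $O(1)$.*

The proof is in the Appendix. It is the only place where the lower bound uses integrality.

### 5.2 The construction

The idea is to build lines on which an extra flow $f$ has cost proportional to $f^2$. Flows that encode cuts of $\Gamma$ at different scales will be orthogonal. Their costs therefore add, while the cost of the lines themselves is paid only once.

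**Wires.** Fix an integer $D\ge3$. A *wire* is a triple $(v,e,\rho)$, where $v$ is an end of the edge $e$ of $\Gamma$ and $\rho=\pm1$. Let $W$ be the set of the $N=4|E|$ wires.

Take the complete $2^D$-ary tree of least height with at least $N$ leaves. Give two distinct leaves the distance $2^j$, where $j$ is the height of their lowest common ancestor. This is an ultrametric, with diameter $R\le2N^{1/D}$.

Assign the vertices of $\Gamma$ to distinct leaves, and separately do the same for its edges. For two wires, let $U_1$ be the distance between their vertices and $U_2$ the distance between their edges. For $0\le x\le6R$, the distance between distinct wires is

$$
u_x=\max\{1,\ U_1-(R-|x-4R|)_+,\ U_2-(R-|x-2R|)_+\}.
$$

Extend this periodically in $x$. Each $u_x$ is an ultrametric, and its values are 1-Lipschitz in $x$. Wires with a common vertex are at distance 1 when $x=2R$. Wires with a common edge are at distance 1 when $x=4R$.

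**Scales.** Put

$$
K=\lceil\max\{100,6/c\}\rceil R,\qquad S=\lfloor c_*K^2/144\rfloor,\qquad q=2K.
$$

For levels $i=1,\dots,S$, from coarse to fine, define

$$
r_S=2K^2,\qquad \ell_i=2Rr_i,\qquad r_i=3K\ell_{i+1}\ \ (i<S),\qquad \nu_i=6qN^{S-i}.
$$

**Lines.** For each $w\in W^S$ there is a *line*. It is a path with vertices $(t,w)$, for heights $t=0,\dots,3\ell_1$, and edges of length 1. If $w$ and $w'$ first differ in coordinate $i$, join $(t,w)$ and $(t,w')$ by a *horizontal edge* of length

$$
d_t(w,w')=r_i\,u_{t/r_i}(w_i,w_i').
$$

Since $Rr_{i+1}\le r_i/K$, each $d_t$ is an ultrametric. Its values are 1-Lipschitz in $t$. We call the lines and horizontal edges together the *medium*.

Divide each line into *periods* of $2K$ edges. On the successive edges of a period, define the upward *background flow* to be $q\beta$, for $\beta=-K+\frac12,\dots,K-\frac12$. Place stocks of commodity 1 and sinks at the vertices so as to balance this flow exactly. For an integer $M$ with $|M|\le K$, summation over one period gives

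$$
\sum_\beta|M+\beta|=K^2+M^2,\qquad
\sum_\beta\operatorname{sgn}(M+\beta)=2M,\qquad
\sum_\beta\beta\operatorname{sgn}(M+\beta)=K^2-M^2. \tag{5}
$$

For $|M|>K$ the first sum equals $2K|M|$, which is at most $K^2+M^2$.

**Boxes.** A *box of level $i$* consists of a prefix $(w_1,\dots,w_{i-1})$ and an interval between consecutive multiples of $3\ell_i$. Within the box, a wire $\omega$ stands for the $N^{S-i}$ lines with this prefix and $w_i=\omega$. Choose one representative line for each prefix of length $i$. All ports of that wire lie on it.

Measuring heights from the bottom of the box, attach the following gadgets with parameters $(\nu_i,r_i)$.

- At height $\ell_i$, attach a switch for each vertex $v$ of $\Gamma$. For every incident edge $e$, it has a port of sign $\rho$ on wire $(v,e,\rho)$.
- At height $2\ell_i$, attach a switch for each edge $e$. Give the two ends of $e$ opposite signs $\chi(v,e)=\pm1$. The port on wire $(v,e,\rho)$ has sign $\chi(v,e)\rho$.
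- At heights 0 and $3\ell_i$, attach a link between the wires $(v,e,+1)$ and $(v,e,-1)$, for every incident pair $(v,e)$.

Add $\nu_i/2$ units of commodity 1 at each switch port, and a sink of size $\nu_i$ at each link port. The solution built in Lemma 5 exists for every $\Gamma$ and shows that the three total stocks are equal.

We have $S=O(N^{2/D})$. The number of vertices, the total stock and the time needed to write down the instance are therefore all at most

$$
\exp\big(O(N^{2/D}\log N)\big). \tag{6}
$$

**Lemma 4** *The metric has doubling dimension $O(D)$.*

*Proof* A ball of the tree ultrametric splits into at most $2^D$ balls of half its radius. Hence a $u_x$-ball of radius at least 2 splits into at most $4^D$ balls of half its radius. A $u_x$-ball of radius less than 2 contains at most six wires, because at least one of the two subtracted terms in $u_x$ is zero.

Consider a $d_t$-ball of radius $\varrho$, and let $i$ be the first level with $r_i\le\varrho$. If there is none, the ball is a single line. Otherwise it fixes the first $i-1$ coordinates, and later levels contribute distances of at most $\varrho/2$. The preceding paragraph, applied to coordinate $i$, shows that $d_t$ has doubling dimension $O(D)$.

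Take a path in the medium from $(t,w)$ to $(t',w')$, with vertical length $a$ and longest horizontal edge $b$. Each horizontal step has $d_t$-length at most $a+b$. By the ultrametric inequality, $d_t(w,w')\le a+b$. Thus

$$
\max\{|t-t'|,d_t(w,w')\}\le\operatorname{dist}((t,w),(t',w'))\le|t-t'|+d_t(w,w').
$$

Divide the heights of a ball of radius $\varrho$ into $O(1)$ intervals of length at most $\varrho/10$. For a height $t'$ in such an interval, all lines meeting the ball lie in a $d_{t'}$-ball of radius $2\varrho$. Cover that ball by $d_{t'}$-balls of radius $\varrho/10$. This shows that the medium has doubling dimension $O(D)$.

The ports of a level-$i$ gadget are at distance $r_i$ from one another, so gadgets create no shortcuts in the medium. Now take a ball of radius $\varrho$ in the whole graph, and let $C$ be a large constant.

- If the ball contains a non-port vertex of a gadget with $r_i>\varrho$, it lies within a single piece of that gadget.
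- Gadgets with $r_i<\varrho/C$ lie within $\varrho/10$ of the medium. They are covered by slightly enlarging a fine cover of the nearby medium.
- Only $O(1)$ levels remain. The ports of one such level are $r_i$-separated, and each belongs to $O(1)$ gadgets of that level. Hence only $2^{O(D)}$ of these gadgets meet the ball, and Lemma 3(c) covers each with $O(1)$ smaller balls. □

### 5.3 The cost of a solution

Suppose that the switches of a box have states $\sigma$. For a wire $(v,e,\rho)$, put $\sigma_1=\sigma_v$ and $\sigma_2=\chi(v,e)\sigma_e$. Define its *signal* on the three thirds of the box to be

$$
\rho(2\sigma_1+\sigma_2),\qquad \rho(\sigma_2-\sigma_1),\qquad -\rho(\sigma_1+2\sigma_2). \tag{7}
$$

These values sum to zero. They drop by $3\rho\sigma_1$ and $3\rho\sigma_2$ at the two switches. So if every line of the wire carries $q$ times the signal, each switch port receives exactly $b_\sigma-\nu_i/2$.

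The mean square of the values in (7) is $4+2\sigma_1\sigma_2$. Let $\mathcal E(\sigma)\le6$ be its average over the wires. The two incidences of an edge can both have $\sigma_1\sigma_2=-1$ precisely when the edge is cut. If the edge is not cut, exactly one of them does. Therefore

$$
\mathcal E^*:=\min_\sigma\mathcal E(\sigma)=4-\frac{2\operatorname{maxcut}(\Gamma)}{|E|}. \tag{8}
$$

Given states in all boxes, write $m_i(t,w)$ for the level-$i$ signal. It is constant on periods and on boxes of later levels. It depends on $w$ only through $w_1,\dots,w_i$, and has mean zero over $w_i$. Below, $\mathbb E$ denotes the average over all periods of all lines. Under this average, signals of different levels are orthogonal.

Let $V=qN^S\cdot3\ell_1/(2K)$, which is $q$ times the total number of periods. Let $G$ be the sum of the base costs of all gadgets. Level $i$ has $N^{i-1}\ell_1/\ell_i$ boxes, each with base cost $O(N\nu_ir_i)$. It thus contributes $O(qN^S\ell_1/R)=O(V)$, and

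$$
G=O(VS). \tag{9}
$$

**Lemma 5** *$\mathrm{OPT}\le G+V(K^2+S\mathcal E^*)+O(VS/K)$.*

*Proof* Use states attaining (8) in every box, and run the switches as in Lemma 3(a). Let every sink consume its own stocks. Along each line, send commodity 1 at the background rate plus $qM$, where $M=\sum_i m_i$.

At the ends of a box, the two wires of an incident pair need opposite amounts, of size at most $\nu_i/2$. The links provide these amounts at their base cost. Horizontal edges distribute the flow between each port and the other lines of its wire. They have length at most $r_i/K$, so their total cost is $O(G/K)$.

By (5), the lines cost at most $V(K^2+\mathbb E M^2)$. Orthogonality gives $\mathbb E M^2=S\mathcal E^*$. Now apply (9). □

**Lemma 6** *$\mathrm{OPT}\ge G+V\big(K^2+S(\mathcal E^*-c_*)\big)-O(VS/K)$.*

*Proof* Take any solution, and give each switch the state provided by Lemma 3(b). This defines the signals $m_i$. We use them to construct node potentials.

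Proceed from coarse levels to fine ones. Call a level-$i$ box *active* if $|\sum_{j<i}\tilde m_j|\le K-3$ on it. Put $\tilde m_i=m_i$ on active boxes and $\tilde m_i=0$ on the others. Then $M=\sum_i\tilde m_i$ is an integer with $|M|\le K$.

The $\tilde m_i$ are still orthogonal, so $\mathbb E M^2=\sum_i\mathbb E\tilde m_i^2\le6S$. On an inactive box, $|M|>K-3$. By Chebyshev's inequality, the fraction of inactive boxes at any level is at most $6S/(K-3)^2\le c_*/6$. Since $\mathcal E^*\le6$,

$$
\mathbb E M^2\ge S(1-c_*/6)\mathcal E^*\ge S(\mathcal E^*-c_*). \tag{10}
$$

Set $\varphi(0,w)=0$, and let $\varphi$ increase by $\operatorname{sgn}(M+\beta)$ along each edge of a line. By (5), at the ends of periods we have $\varphi=\sum_i\psi_i$, where

$$
\psi_i(t,w)=\frac1K\int_0^t\tilde m_i(t',w)\,dt'.
$$

By (7), $\psi_i$ vanishes at the ends of level-$i$ boxes, and

$$
|\psi_i|\le3\ell_i/K=6(R/K)r_i\le\min\{c,0.06\}\,r_i. \tag{11}
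$$

If two lines first differ at level $i$, their potentials at a common height differ by at most $0.12\sum_{j\ge i}r_j+4K\le r_i$. Hence $\varphi$ is 1-Lipschitz on the medium.

It follows that the cost in the medium is at least $\sum_v\varphi(v)I(v)$, where $I(v)$ is the net inflow of $f^1-f^0$ along medium edges. Assemblers consume equal amounts of the two commodities. Thus $I$ is determined by the stocks and by the flows into gadgets. We consider its three parts.

*The background flow.* By (5), it contributes $V(K^2-\mathbb E M^2)$.

*A link and its two sinks.* Their contributions to $I$ sum to zero. The two ports have equal potential, because $\psi_j$ agrees at them for $j<i$ and vanishes for $j\ge i$. The total contribution is zero.

*A switch and its port stocks.* They contribute

$$
\sum_v\varphi(v)\big(b^1(v)-b^0(v)-\nu_i/2\big).
$$

The bracketed terms sum to zero by Lemma 3(b). On the ports, $\psi_j$ is constant for $j<i$ and zero for $j>i$. We may therefore replace $\varphi$ by $\psi_i$. By (11), the loss from then replacing $b^1-b^0$ by $b_\sigma$ is covered by the excess cost in Lemma 3(b).

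What remains is the sum of $\psi_i(v)(b_\sigma(v)-\nu_i/2)$ over all switch ports. Sum by parts along each line of each box. On one period, $\psi_i$ increases by $2\tilde m_i$ and the signal flow is $qm_i$. The sum therefore equals $2V\sum_i\mathbb E\tilde m_i^2=2V\,\mathbb E M^2$.

The terms $O(r_i)$ of Lemma 3(b) total $O(G/q)$, since $\nu_i\ge q$. Adding the costs in the medium and in the gadgets gives at least

$$
G+V(K^2+\mathbb E M^2)-O(G/q).
$$

The lemma follows from (9) and (10). □

**Theorem 3** *There are absolute constants $\varepsilon_0>0$ and $C$ for which the following holds under ETH. Let $D\ge3$ be an integer and let $1\le\alpha<D/2$. No deterministic algorithm running in time $\exp(O(\log^\alpha n))$, where $n$ is the input size, approximates [IMNF] within $1+\varepsilon_0$ in metrics of doubling dimension at most $CD$. This holds for two components, recipe $(1,1)$, unit rates, unary demands and zero lower bounds. In particular, there is no PTAS in doubling dimension $3C$.*

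*Proof* Put $\mathcal E_0=4-2\kappa/|E|$ and $B=G+V(K^2+S\mathcal E_0)$. In the first case of (4), equation (8) and Lemma 5 give

$$
\mathrm{OPT}\le B+O(VS/K).
$$

In the second case $\mathcal E^*\ge\mathcal E_0+2c_*$, and Lemma 6 gives

$$
\mathrm{OPT}\ge B+c_*VS-O(VS/K).
$$

We have $B=O(VS)$, by (9) and because $K^2=O(S)$. Also, $K$ tends to infinity with $N$. So an approximation within a small enough absolute ratio $1+\varepsilon_0$ distinguishes the two cases.

Lemma 4 bounds the dimension. By (6), the total running time would be $\exp(O(N^{2\alpha/D}\log^\alpha N))$. Since $2\alpha/D<1$, this contradicts ETH. □

## 6 Conclusion

For a fixed recipe, fixed rates and unary demands, manufacturing flows in whole units can be approximated arbitrarily well in polynomial time in the plane. In doubling dimension $d$, the upper bound and the conditional lower bound both have the form $\exp((\log n)^{\Theta(d)})$ for large $d$. With one component used one for one, the problem is an ordinary flow problem, so a second component is enough to create this barrier.

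The hard metrics rearrange their lines at every scale, and we do not obtain Euclidean instances from them. Whether a PTAS exists in $\mathbb R^3$, or on planar road networks, remains open. Theorem 1 also does not cover demands written in binary or bounds on individual arcs.

## Appendix: The switch

We need two facts about the unit square $\Omega$.

- Every $f\in L^2(\Omega)$ of mean zero equals $\operatorname{div}u$ for some $u\in H_0^1(\Omega;\mathbb R^2)$ with $\|\nabla u\|_2=O(\|f\|_2)$ (Bogovskii 1979).
- For $u\in H_0^1$ and $\theta>0$, there is an $O(\theta)$-Lipschitz function that vanishes on the boundary and agrees with $u$ outside a set of measure $O(\|\nabla u\|_2^2/\theta^2)$. This is Lipschitz truncation; see Diening et al. (2008).

**Lemma 7** *Let $a:[0,r]^2\to\{0,1\}$ be measurable with mean $\bar a$. There is an $O(1)$-Lipschitz vector field $\psi$, vanishing on the boundary, such that $\int a\operatorname{div}\psi\ge r^2\bar a(1-\bar a)/2$.*

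*Proof* Scale to $r=1$. Let $f=a-\bar a$ and $\gamma=\|f\|_2^2=\bar a(1-\bar a)$. Solve $\operatorname{div}u=f$, and let $\psi$ be the truncation of $u$ at level $\theta\ge1$. Its exceptional set $F$ has measure $O(\gamma/\theta^2)$, and $\operatorname{div}\psi=f$ almost everywhere outside $F$. Since $|f|\le1$,

$$
\int a\operatorname{div}\psi=\int f\operatorname{div}\psi\ge\gamma-O(\theta)|F|\ge\gamma-O(\gamma/\theta).
$$

Take $\theta$ to be a large constant. □

*Proof of Lemma 3* Put $\delta=r/\nu$ and divide $[0,r]^2$ into $\nu^2$ cells. A *square* is the following graph, with all edges of length $\delta$.

- Each cell $\pi$ has two assemblers $A_\pi$ and $B_\pi$ of capacity 1. Both are joined to a vertex holding one unit of commodity 0.
- Each vertical side of a cell has a vertex, joined to the $A$ on its left and the $B$ on its right, where these exist. It holds one unit of commodity 1 unless it is on the boundary.
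- Each horizontal side has a vertex, joined to the $A$ below it and the $B$ above it, where these exist. It holds one unit of commodity 2 unless it is on the boundary.

Every assembler thus has one *designated neighbor* for each commodity.

The switch consists of $s$ squares. Port $v_j^+$ is joined to all right boundary vertices of square $j$, and port $v_j^-$ to all its left boundary vertices. For each $j$, a *hub* holding $\nu$ units of commodity 2 is joined to the top boundary vertices of square $j$ and the bottom boundary vertices of square $j+1$, cyclically. These *long edges* have length $10r$.

Each square is a grid-like graph of diameter at most $8r$, which gives (c). For (a), run all the $A$ assemblers if $\sigma=1$, and all the $B$ assemblers if $\sigma=-1$. Each square costs $3\nu^2\delta+2\nu\cdot10r=23\nu r$. It remains to prove (b).

*Long edges.* Call flow *regular* if it is commodity 1 entering a square from a port, or commodity 2 entering a square from a hub. Let $Z$ be the total amount of all other flow on long edges.

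Write the total production of the switch as $s\nu^2+t$. By conservation, the net inflows of commodities 0, 1 and 2 from the ports are $t$, $s\nu+t$ and $t$. This proves the identity in (b). It also shows that $|t|$ is at most half the total flow of commodities 0 and 2 on port edges.

The regular flow is at least $s\nu-|t|$ on port edges and at least $s\nu$ on hub edges. The long edges therefore cost at least

$$
10r(2s\nu-|t|+Z)\ge20s\nu r+5rZ.
$$

*Short edges.* Decompose the flow in each square into unit paths, discarding cycles. Redirect each path that ends at an assembler so that it ends at the designated neighbor for its commodity. This deletes the last edge or appends one edge. Let $X$ be the total length of all paths after this change.

A path that gains an edge has length $\ell\ge3\delta$, unless it starts at a boundary vertex adjacent to the assembler. There are $O(\nu)$ such exceptions. For all other redirected paths, the new length is at most $2(\ell-\delta)$. The short edges therefore cost at least $3\delta(s\nu^2+t)+X/2-O(r)$. Since $|t|\le Z$ and $\delta\le r$, the whole switch costs at least

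$$
23s\nu r+2rZ+X/2-O(r). \tag{12}
$$

*Rigidity.* Put $Y=X/r+Z$, and fix one square. Let $a_\pi,b_\pi\in\{0,1\}$ be the outputs of $A_\pi$ and $B_\pi$. Regard $a$ as a function on $[0,r]^2$ that is constant on cells, with mean $\bar a$. Place each graph vertex at the center of its cell or the midpoint of its side. The ends of a path are then no farther apart than its length.

Let $\psi$ be an $O(1)$-Lipschitz scalar function with $|\psi|=O(r)$, extended to the plane with the same Lipschitz constant. Let $\bar\psi(z)$ be its average over the vertical segment of length $\delta$ centered at $z$. Write $\bar\psi_\pi^L$ and $\bar\psi_\pi^R$ for its values on the left and right sides of $\pi$. Let $y(z)$ be the regular inflow at a boundary vertex $z$.

Summing the change of $\bar\psi$ along the paths of commodity 1 gives

$$
\sum_\pi(a_\pi\bar\psi_\pi^R+b_\pi\bar\psi_\pi^L)
-\sum_{\substack{z\text{ an interior}\\ \text{vertical side}}}\bar\psi(z)
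-\sum_{\substack{z\text{ on the left or}\\ \text{right boundary}}}y(z)\bar\psi(z)=O(rY).
$$

Do the same for commodity 0, using $\bar\psi$ shifted by half a cell. This gives $\sum_\pi(a_\pi+b_\pi-1)\bar\psi_\pi^L=O(rY)$. Subtracting the two estimates,

$$
\frac1\delta\int a\,\partial_1\psi
+\sum_{\substack{z\text{ on the}\\ \text{left boundary}}}\bar\psi(z)
-\sum_{\substack{z\text{ on the left or}\\ \text{right boundary}}}y(z)\bar\psi(z)=O(rY). \tag{13}
$$

Commodity 2 gives the same estimate with $\partial_2$, bottom and top in place of $\partial_1$, left and right.

Apply these two estimates to the two coordinates of the field in Lemma 7. The boundary terms vanish, so $\nu\bar a(1-\bar a)=O(Y)$. If $g\in\{0,1\}$ is nearest to $\bar a$, then $\nu|\bar a-g|=O(Y)$.

Next apply (13) with $\psi=x_1$ and with $\psi=r-x_1$, and do likewise in the other direction. The regular inflows through the right and top boundaries are each $\nu g+O(Y)$. Those through the left and bottom boundaries are each $\nu(1-g)+O(Y)$.

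Let $g_j$ be the value of $g$ for square $j$. Conservation at the hubs gives $\nu|g_j-g_{j+1}|=O(Y)$. With $\sigma=2g_1-1$, we conclude that

$$
\sum_v\big(|b^1(v)-b_\sigma(v)|+|b^0(v)|\big)=O(Y).
$$

By (12), the cost exceeds the base cost by at least $rY/2-O(r)$. This proves (b). □
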